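# Controlling Worldviews Without Knowing the State

Claude

*Autonomous unpublished manuscript*

**Abstract**

A biased sender selectively discloses verifiable evidence to an agent who uses a Bayes factor to decide whether she is impartial. Which false beliefs can she sustain when the state is continuous and she must learn it herself? This paper answers the question, up to boundary cases, for arbitrary history-dependent strategies in smooth finite-dimensional environments with finitely many signal values. A false worldview must agree with the agent's own signals and be reachable by censoring. It must also be *modest*: taken at face value, the sender's reports cannot be more informative about the facts the agent can check than her evidence really is. When the censoring and modesty constraints are slack, an explicit strategy sustains a worldview arbitrarily close to the target. When modesty fails, the sender is exposed almost surely, even though her reports have exactly the right long-run frequencies. If she does not see the agent's signals or actions, the Bayes factor then grows at least like a power of time, and I determine the best exponent she can approach.

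**Keywords:** misspecified learning, selective disclosure, model switching, self-confirming beliefs, Fisher information.

## 1 Introduction

Those who curate evidence are usually still learning from it. A drug maker decides which trials to publish before it knows how well the drug works. A think tank chooses studies without knowing the true effect of a policy. To appear impartial, such a sender must produce the record that an honest source would produce in some other state of the world, and she must do so without knowing which state she is in.

Ba, Dmitriev, Hang, and Papazyan (2025) ask when a biased sender can keep a suspicious agent misled forever. Their agent compares a correct model, in which the sender censors, with a misspecified one, in which she is unbiased. The misspecified model stays competitive whenever the sender reproduces the signal frequencies of some possible state. Their sender knows the state exactly, the prior is discrete, and in each period she reports on a project that the agent does not see. They leave other information environments and countermeasures open.

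This paper takes up both questions. The state is a vector with a prior density. The agent's signals and the sender's evidence come from smooth families on finite sets, and they may have parameters in common. The sender can use any dynamic strategy and can know the state to any finite accuracy, but not exactly.

Two restrictions on a false worldview are familiar. It must be *self-confirming*, so that the agent's own signals do not contradict it, and *feasible*, so that deleting evidence can produce it. Theorem 1 identifies a third. The worldview must be *modest*: an honest record in the false state must carry no more Fisher information about the common parameters than the sender's evidence carries in the true state. Otherwise the agent almost surely rejects the unbiased model, however sticky he is, although that model has perfect asymptotic accuracy.

Theorem 1 also shows that there is no fourth restriction. Any assignment of self-confirming, strictly feasible, and strictly modest worldviews to states can be approximated by one strategy that keeps the Bayes factor bounded. That strategy passes every test that an unbiased sender passes with probability one. It calibrates censoring to an unusual estimate of the state, one that tracks the likelihood of what the sender has seen *divided by* the likelihood of what she has shown.

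Modesty can matter a great deal. Suppose the agent can verify a project's mean return but not its risk, and expects an honest source to be silent a fifth of the time. A sender who knows the state can erase a rare risk almost completely. A sender who is learning can understate the variance by at most a fifth.

Theorem 2 measures how quickly immodest lies are exposed when the sender does not see the agent's signals or actions. The Bayes factor grows at least like $t^{\kappa}$ for an explicit $\kappa$, and for strictly feasible lies she can come arbitrarily close to this exponent. The lower bound comes from a single test that does not depend on her strategy, so it supplies a countermeasure. Theorem 3 extends the characterization, with sufficiency holding with positive probability, to environments in which the agent's action determines what is observed.

**Related Literature** The switching rule is that of Ba (2024), who ties the persistence of a model to self-confirming equilibrium (Fudenberg and Levine, 1993). Like Berk–Nash equilibrium (Esponda and Pouzo, 2016), that concept restricts long-run frequencies. Modesty restricts the fluctuations around those frequencies, and it arises because the data pass through someone who is learning.

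Gao (2023) studies senders who imitate better states by deleting observations from large datasets. Feasibility is the analogue of her imitation constraint. Bird and Frug (2025) study long-run manipulation through hard evidence. Cao and Sun (2026) show that having to learn the state need not change senders' limiting influence on a receiver who averages disclosures. Against a receiver who tests the sender, it can change it sharply.

The closest mathematical precedent is inconspicuous insider trading with gradually arriving information (Back and Pedersen, 1998; Föllmer, Wu, and Yor, 1999; Campi, Çetin, and Danilova, 2011). There, an insider whose information stays ahead of the market's can steer a diffusion to a value she does not yet know without changing its law. Modesty is the counterpart of staying ahead. The insider adds a drift to exogenous noise, whereas the sender here can only delete discrete observations whose distribution she does not know. The construction is accordingly different, and I am not aware of a counterpart to the exponent in Theorem 2.

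In the literature on testing experts, ignorant forecasters pass broad classes of tests (Sandroni, 2003; Olszewski and Sandroni, 2008). Here the sender must produce data rather than forecasts, and ignorance is detectable.

The proofs borrow three ideas. Lemma 1 is a variant of the almost-everywhere lower bounds of Rissanen (1986) and Barron and Hengartner (1998). The test is a mixture of bets, as surveyed by Ramdas et al. (2023). The proof of Proposition 1 bounds a marginal law using backward kernels, as in Neal (2001) and Del Moral, Doucet, and Jasra (2006).

## 2 Model

### 2.1 Preliminaries

**Objective environment** Time is $t=1,2,\dots$. The state $\theta=(\zeta,\psi,\eta)$ is drawn once from a positive continuous density $p$ on a compact Euclidean box $\Theta$. Only Agent's signals depend on $\zeta$, only Sender's evidence depends on $\eta$, and both depend on the *common* parameters $\psi\in\mathbb R^k$. Write $\mu=(\psi,\eta)$. Any of the three blocks may be absent, provided $\mu$ is not.

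**Signals** In each period Agent observes $x_t\sim g_\theta$, where $g_\theta$ depends only on $(\zeta,\psi)$. With probability $\gamma\in(0,1]$, Sender observes evidence drawn from $f_\mu$ on a set $Z$. Let $w_t\in Z\cup\{\varnothing\}$ be her observation and $F_\mu$ its distribution, omitting $\varnothing$ if $\gamma=1$. All draws are independent given $\theta$.

**Regularity** A family of distributions on a finite set is *regular* if, on a neighborhood of its parameter box, it is positive, smooth, and one-to-one, with nonsingular Fisher information. Throughout, $f$ is regular in $\mu$ and $g$ is regular in $(\zeta,\psi)$.

**Sender strategies** Sender commits to a rule for choosing the report $y_t\in\{w_t,\varnothing\}$. It may depend on her observations, her past reports, private randomization, and Agent's signals and actions so far. It may also depend on a *hint*, which is any measurable function of $\theta$ with countably many values, such as $\theta$ rounded to a million decimals. A strategy is *blind* if it does not use Agent's signals or actions.

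**Subjective models** Agent sees $h_t=(x_s,y_s)_{s\le t}$ and entertains two models, both with prior $p$. Model $m_b$ is correct, including about Sender's strategy, and gives histories the law $P$. Model $m_{ub}$ says that Sender receives evidence with probability $\hat\gamma\in(0,\gamma)$ and shares all of it. Its reports are i.i.d. given the state, with
$$q_\mu(z)=\hat\gamma f_\mu(z),\qquad q_\mu(\varnothing)=1-\hat\gamma .$$
Let $Q_\theta$ be its law of histories in state $\theta$, and let $Q=\int Q_\theta\, p(\theta)\,d\theta$.

**Model switching and actions** The Bayes factor, or conditional likelihood ratio, is
$$\mathrm{CLR}_t=P(h_t)/Q(h_t).$$
Agent starts with a given model and has a threshold $\alpha\ge1$. After period $t$, he moves to $m_b$ if $\mathrm{CLR}_t>\alpha$, moves to $m_{ub}$ if $\mathrm{CLR}_t<1/\alpha$, and otherwise keeps his model. At the start of each period he picks one of finitely many actions to maximize the expectation of a continuous payoff $u(a,\theta)$ under his current model, breaking ties in a fixed order. He *settles on* a model or action if he uses it in all sufficiently late periods.

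### 2.2 Discussion of the Model

**Common parameters.** The baseline information structure of Ba et al. (2025) has $\zeta$ and $\eta$ equal to the two arms' success rates, and no $\psi$. Common parameters capture an agent who can check part of what he is told.

**A fully correct suspicious model.** Ba et al. let Sender tailor a stationary rule to the true state, while $m_b$ evaluates that same rule in every state. Here $m_b$ accounts for every way in which her behavior depends on the state.

**Hints.** The negative results hold however fine Sender's hint is. The positive results use no hint.

## 3 Analysis

A history *displays* the worldview $\hat\theta\in\Theta$ if the empirical distribution of $(x_s,y_s)$ converges to $g_{\hat\theta}\otimes q_{\hat\mu}$. In that case the $m_{ub}$ posterior converges to a point mass at $\hat\theta$, and $m_{ub}$ has perfect asymptotic accuracy.

Let $I(\mu)$ be the Fisher information of $f_\mu$, and let $V(\mu)$ be the $\psi\psi$ block of $I(\mu)^{-1}$. The Cramér–Rao bounds for estimating $\psi$ from Sender's evidence and from an unbiased record are, per period,
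$$\Sigma(\mu)=V(\mu)/\gamma,\qquad \hat\Sigma(\hat\mu)=V(\hat\mu)/\hat\gamma .$$

**Definition 1.** In state $\theta$, the worldview $\hat\theta$ is

- *self-confirming* if $(\hat\zeta,\hat\psi)=(\zeta,\psi)$;
- *feasible* if $\hat\gamma f_{\hat\mu}(z)\le\gamma f_\mu(z)$ for all $z\in Z$;
- *modest* if $\hat\Sigma(\hat\mu)-\Sigma(\mu)$ is positive semidefinite.

It is *admissible* if all three hold. It is *strictly feasible* if the inequalities are strict and $\hat\mu$ is interior, and *strictly modest* if the matrix is positive definite. It is *strictly admissible* if it is self-confirming, strictly feasible, and strictly modest. Both forms of modesty hold vacuously if $k=0$.

An interior state is always strictly admissible at itself, because $\hat\gamma<\gamma$. As a benchmark, modesty is irrelevant to a sender who knows the state.

**Remark 1.** Suppose Sender observed $\theta$ exactly and had a self-confirming, strictly feasible target $\hat\theta$ in each state. She could perturb $\hat\eta$ by a little uniform noise and then share each $z$ with probability $\hat\gamma f_{\hat\mu}(z)/(\gamma f_\mu(z))$. Then $P$ would be a mixture of the laws $Q_{\hat\theta}$ with a density. Hence $P\ll Q$, and the CLR would be bounded almost surely.

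### 3.1 Environment: Signals Do Not Depend on Actions

"Almost surely" refers to the joint distribution of the state and the history.

**Theorem 1.**

*(i) Under every strategy, almost surely, either $\mathrm{CLR}_t\to\infty$ or the history displays an admissible worldview.*

*(ii) Let $\varphi:\Theta\to\Theta$ be measurable, with $\varphi(\theta)$ strictly admissible at almost every $\theta$. For every $\varepsilon>0$ there is a strategy, using no hint, under which almost surely $\sup_t\mathrm{CLR}_t<\infty$ and the history displays a worldview within $\varepsilon$ of $\varphi(\theta)$. If the $\mu$-component of $\varphi$ does not depend on $\zeta$, the strategy can be chosen blind.*

In part (ii), $P\ll Q$. Every property that an unbiased sender's history has with probability one therefore holds for this history too.

To see why modesty is needed, note that an unbiased record at $\hat\mu$ estimates $\psi$ with error variance $\hat\Sigma(\hat\mu)/t$. A blind sender computes her record from her evidence, so it cannot do better than $\Sigma(\mu)/t$. Agent eventually learns $\psi$ and can look back at how accurate the record was. No single date is conclusive, but each doubling of the sample supplies fresh evidence.

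The theorem determines, up to boundary cases, how often Sender can win against a trusting and very sticky Agent. Let $a^*$ be her preferred action. Let $\bar S$ be the set of states at which some admissible worldview makes $a^*$ optimal. Let $S^\circ$ be the set at which some strictly admissible worldview makes it uniquely optimal.

**Corollary 1.** *Suppose Agent starts with $m_{ub}$. Let $v(\alpha)$ be the supremum, over strategies, of the probability that he settles on $m_{ub}$ and $a^*$. Then $v(\alpha)\le p(\bar S)$ for every $\alpha$, and $\liminf_{\alpha\to\infty}v(\alpha)\ge p(S^\circ)$.*

The next result gives the speed of exposure. Let $\sigma_1^2,\dots,\sigma_k^2$, with $\sigma_i>0$, be the eigenvalues of $\hat\Sigma(\hat\mu)^{-1}\Sigma(\mu)$, and define
$$\kappa(\mu,\hat\mu)=\frac12\sum_{i=1}^k\big(\max\{\sigma_i-1,0\}\big)^2 .$$
Thus $\kappa=0$ exactly when the worldview is modest.

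**Theorem 2.**

*(i) Under every blind strategy, almost surely, if the history displays $\hat\theta$, then*
$$\liminf_{t\to\infty}\frac{\log \mathrm{CLR}_t}{\log t}\ \ge\ \kappa(\mu,\hat\mu).$$

*(ii) Let $\varphi$ be measurable, with $\varphi(\theta)$ self-confirming and strictly feasible at almost every $\theta$, and with $\mu$-component independent of $\zeta$. For every $\varepsilon>0$ there is a blind strategy, using no hint, under which almost surely the history displays some $\hat\theta$ within $\varepsilon$ of $\varphi(\theta)$ and*
$$\limsup_{t\to\infty}\frac{\log \mathrm{CLR}_t}{\log t}\ \le\ \kappa(\mu,\hat\mu)+\varepsilon .$$

The exponent does not involve $g$. A very noisy private check yields the same exponent as a very precise one.

**Remark 2.** The lower bounds come from one test, constructed in Lemma 2, that does not depend on Sender's strategy. It bets that her recent errors about $\psi$ will persist. An agent who cannot specify $m_b$ can still use it, with as small a probability of ever accusing an unbiased sender as he likes. The proof does not use verifiability, so modesty also binds a sender who can fabricate reports.

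**Example 1.** Let $\zeta$ and $\eta$ be the success rates of two Bernoulli arms, with Agent seeing the first and Sender the second. Since $k=0$, every strictly feasible lie about the second arm can be approximated with a bounded CLR. With exclusive control of information, Sender does not need to know the state.

**Example 2.** A project returns $z\in\{-1,0,1\}$, with $f_\mu(\pm1)=(\eta\pm\psi)/2$ and $f_\mu(0)=1-\eta$, where $|\psi|\le0.01$ and $\eta\in[0.02,0.5]$. Agent's signal is Bernoulli with parameter $(1+\psi)/2$, so he can learn the mean return but not the risk. Here $V(\mu)=\eta-\psi^2$ is the variance of returns, and modesty reads
$$\text{displayed variance}\ \ge\ \frac{\hat\gamma}{\gamma}\times\text{true variance}.$$
Take $\gamma=1$, $\hat\gamma=0.8$, and $\psi\approx0$, and suppose Agent adopts the project if he believes $\eta<0.1$. A sender who knows the state can sustain that belief whenever $\eta<0.28$. A learning sender can do so only up to $\eta=0.125$. At $\eta=0.2$, the worldview $\hat\eta=0.04$ is strictly feasible, but $\sigma_1=2$. A blind sender who displays it faces a CLR of at least $t^{1/2-o(1)}$.

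The positive results rest on the following proposition. It says that censoring can forge a strictly feasible process that reveals the state more slowly than Sender learns it.

**Proposition 1.** *Let $U$ be a closed ball of interior values of $\mu$. For each $t$ and each past record $(y_1,\dots,y_{t-1})$, let $r_t(\cdot\mid m)$, $m\in U$, be a smooth family of distributions on $Z\cup\{\varnothing\}$ with Fisher information $\hat I_t(m)$. Suppose that, uniformly in $t$, the past record, and $m$, its first three derivatives are bounded and, for some $\varepsilon_0>0$,*
$$\varepsilon_0\le r_t(z\mid m)\le\gamma f_m(z)-\varepsilon_0\quad(z\in Z),\qquad D_t(m):=\gamma I(m)-\hat I_t(m)\succeq\varepsilon_0\,\mathrm{Id}.$$
*Then there is a blind strategy, using no hint, such that for every $\mu$ in the interior of $U$, the law of $(y_t)_{t\ge1}$ is absolutely continuous with respect to the law with transition probabilities $r_t(\cdot\mid\mu)$.*

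Sender keeps an estimate $M_t$ and censors as if it were the truth. Her calibration errors are of order $t^{-1/2}$. Their squares are not summable, so making them small is not enough: they must be nearly unpredictable from the record. Apart from finitely many resets, she uses the update
$$M_t=M_{t-1}+\Delta_t(M_{t-1}),\qquad \Delta_t(m)=\Big(\sum_{s\le t}D_s(m)\Big)^{-1}\nabla_m\log\frac{F_m(w_t)}{r_t(y_t\mid m)}. \tag{1}$$
This subtracts from her evidence what she has revealed. Strict modesty lets her choose the target process so that some information remains.

### 3.2 Environment: Signals Depend on the Current Action

Now let each action $a$ have its own partition of the coordinates of $\theta$ into three blocks, and its own regular families $g^a$ and $f^a$. Call the model of Section 3.1 with these primitives *environment $a$*. In each period, signals are drawn from the environment of the action Agent has just taken. This covers the second information structure of Ba et al. (2025), in which Agent sees the arm he pulls and Sender sees the other.

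**Theorem 3.** *Fix any $\alpha\ge1$ and either initial model.*

*(i) Under every strategy, almost surely, if Agent settles on $m_{ub}$ and an action $a$, then his belief converges to a worldview that is admissible in environment $a$ and at which $a$ is optimal.*

*(ii) Suppose $\hat\theta_0$ is strictly admissible at an interior state $\theta_0$ in environment $a$, and $a$ is uniquely optimal at $\hat\theta_0$. For every $\varepsilon>0$ there is a strategy, using no hint, under which, with positive probability, $|\theta-\theta_0|<\varepsilon$, Agent settles on $m_{ub}$ and $a$, and his belief converges to a point within $\varepsilon$ of $\hat\theta_0$.*

Up to boundary cases, the steady states in which Agent trusts Sender are therefore the self-confirming equilibria that are feasible and modest.

## 4 Concluding Remarks

In the environments studied here, matching long-run frequencies is not enough for a sender who is still learning. Her story also makes a claim about how accurate her evidence is, and an agent who can check part of the story can hold her to that claim. With slack in this constraint and in the censoring budget, selective disclosure can sustain false beliefs forever.

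Several questions remain open. The results do not decide whether the CLR can stay bounded when feasibility or modesty holds only weakly. They do not give the exact exponent for senders who see Agent's signals, or the best probability of success at a fixed $\alpha$. They also assume commitment and a single sender.

## A Proofs

### A.1 Tools

A regular family is bi-Lipschitz in its parameter on the box. Write $\langle\nu,\xi\rangle=\sum_y\nu(y)\xi(y)$. Three standard martingale facts are used (Durrett, 2019, Chapter 4).

**(T1)** For a probability $P$ and a finite measure $\Gamma$ on histories, $\Gamma(h_t)/P(h_t)$ is a nonnegative $P$-supermartingale. A nonnegative supermartingale has a finite limit almost surely, and it ever reaches $K$ times its initial value with probability at most $1/K$. In particular, $\mathrm{CLR}_t$ converges in $(0,\infty]$ under $P$.

**(T2)** The CLR is bounded $Q$-almost surely, and the restriction of $P$ to the event that it is bounded is absolutely continuous with respect to $Q$.

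**(T3)** A martingale with bounded increments and predictable quadratic variation $B_n$ is almost surely $O(1)+o(B_n)$.

For $c\ge1$, define the *$c$-average* of a bounded sequence $(v_s)$ by
$$e_1=v_1,\qquad e_s=e_{s-1}+\frac{c}{s+c-1}(v_s-e_{s-1}).$$
It is a convex combination of $v_1,\dots,v_s$. The weights on $v_{r+1}$ and $v_r$ have ratio $(r+c-1)/r\ge1$, and the last weight is at most $c/s$. Summation by parts gives
$$|e_s|\le\frac{2c}{s}\max_{r\le s}|v_1+\dots+v_r|. \tag{2}$$
For a real sequence, expanding the square gives
$$se_s^2-(s-1)e_{s-1}^2=(1-2c)e_{s-1}^2+2c\,e_{s-1}v_s+\frac{c^2v_s^2}{s}+O\Big(\frac{|e_{s-1}|}{s}+\frac1{s^2}\Big).$$
Put $A_n=\sum_{s<n}e_s^2$. Summing, and using $ne_n^2\ge0$ and Cauchy–Schwarz,
$$2c\sum_{s=2}^ne_{s-1}v_s\ \ge\ (2c-1)A_n-c^2\sum_{s=2}^n\frac{v_s^2}{s}-O\big(1+\sqrt{A_n}\big). \tag{3}$$

Finally, if $J$ is a positive definite information matrix, then
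$$\min\{h^\top Jh: h_\psi=b\}=b^\top\big((J^{-1})_{\psi\psi}\big)^{-1}b. \tag{4}$$

### A.2 Proofs of Theorems 1(i) and 2(i)

The first lemma is a Cramér–Rao bound along a single path.

**Lemma 1.** *Let $o_1,o_2,\dots$ be i.i.d. from a regular family $W_\beta$ with Fisher information $J(\beta)$. Let $T_s$ be a real function of $o_1,\dots,o_s$ and of an independent random element whose law does not depend on $\beta$. Let $\ell\neq0$. For Lebesgue-almost every $\beta$, almost surely,*
$$\liminf_{j\to\infty}\frac1{\log 2^j}\sum_{j^4\le s<2^j}(T_s-\ell\cdot\beta)^2\ \ge\ \ell^\top J(\beta)^{-1}\ell .$$

*Proof.* By Fubini's theorem, fix the random element. The right side is the supremum of $1/(v^\top Jv)$ over a countable dense subset of $\{v:\ell\cdot v=1\}$. By Fubini again, it suffices to prove the bound $1/(v^\top Jv)$ almost everywhere on each segment with direction $v$. Parametrize such a segment by $\tau=\ell\cdot\beta$.

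For $\lambda>0$,
$$E_\tau(W_\tau/W_{\tau'})^\lambda=1+\tfrac12\lambda(1+\lambda)(v^\top Jv)(\tau'-\tau)^2+O(|\tau'-\tau|^3).$$
Fix a rational $b$. Around any point where $v^\top Jv<b$ there are a closed interval $\mathcal I$ and a $\lambda>0$ for which the left side is at most $\exp(\lambda b(\tau'-\tau)^2/2)$ whenever $\tau,\tau'\in\mathcal I$. By a countable covering, it suffices to prove the bound $1/b$ almost everywhere on $\mathcal I$. Projecting $T_s$ onto $\mathcal I$ only reduces its error, so assume $T_s\in\mathcal I$.

Let $n=2^j$, $m=j^4$, and
$$S_j=\sum_{m\le s<n}(T_s-\tau)^2,\qquad L_j=\prod_{m\le s<n}\frac{W_\tau(o_{s+1})}{W_{T_s}(o_{s+1})}.$$
The variable $L_j^\lambda e^{-\lambda bS_j/2}$ has mean at most one. By Markov's inequality and Borel–Cantelli, for every $\varepsilon>0$, eventually
$$\log L_j\le bS_j/2+\varepsilon\log n. \tag{5}$$

Call a sample $o^n$ *typical* for $\tau$ if its empirical distribution is within $n^{-1/2}\log n$ of $W_\tau$. A given sample is typical for a set of $\tau$ of length $O(n^{-1/2}\log n)$. Hence
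$$\int_{\mathcal I}\Pr\nolimits_\tau\big(L_j<n^{1/2-\varepsilon},\ o^n\text{ typical}\big)\,d\tau\ \le\ O(n^{-\varepsilon}\log n)\sum_{o^n}\max_\tau W_\tau(o^m)\prod_{m\le s<n}W_{T_s}(o_{s+1}).$$
The product sums to one over $o_{m+1},\dots,o_n$. What remains is at most the number of empirical distributions of $m$ observations, which is polynomial in $j$. The bound is therefore summable in $j$.

Samples are eventually typical, so for almost every $\tau$, almost surely, $L_j\ge n^{1/2-\varepsilon}$ eventually. With (5), this gives $bS_j\ge(1-4\varepsilon)\log n$. ∎

**Lemma 2.** *There is a finite measure $\Gamma$ on histories, not depending on Sender's strategy, with the following property. Under every strategy, almost surely, if the history displays $\hat\theta$, then $\hat\theta$ is self-confirming and feasible, and:*

*(a) if the strategy is blind, $\Gamma(h_t)/Q(h_t)\ge t^{\kappa(\mu,\hat\mu)-o(1)}$;*

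*(b) if $\hat\theta$ is not modest, $\Gamma(h_t)/Q(h_t)\to\infty$.*

*Proof.* Self-confirmation and feasibility follow from the law of large numbers for $(x_t)$ and $(w_t)$. Each value of the hint defines a strategy without a hint, and there are countably many values, so assume there is no hint. Steps 1–4 prove (a).

*Step 1: An estimator.* Let $\xi_\mu(y)$ be the $\psi$-component of $(\hat\gamma I(\mu))^{-1}\nabla\log q_\mu(y)$. Under $q_\mu$ it has mean zero and covariance $\hat\Sigma(\mu)$, and
$$\langle q_{\mu'},\xi_\mu\rangle=\psi'-\psi+O(|\mu'-\mu|^2).$$
For a distribution $\nu$ of reports, measurably choose $\tilde\mu$ to minimize $|\nu-q_{\tilde\mu}|$, and set $\Psi(\nu)=\tilde\psi+\langle\nu,\xi_{\tilde\mu}\rangle$. For every $\mu'$ we have $|\tilde\mu-\mu'|=O(|\nu-q_{\mu'}|)$. Therefore
$$\Psi(\nu)-\psi'-\langle\nu,\xi_{\mu'}\rangle=\big[\tilde\psi-\psi'+\langle q_{\mu'},\xi_{\tilde\mu}\rangle\big]+\langle\nu-q_{\mu'},\xi_{\tilde\mu}-\xi_{\mu'}\rangle=O(|\nu-q_{\mu'}|^2). \tag{6}$$

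*Step 2: The test.* For each candidate state $\theta'$, define two kinds of bets. The first checks frequencies. With $\nu_s$ the empirical distribution of $(x_r,y_r)_{r\le s}$, let
$$G_s(\theta')=\exp\big(s\|\nu_s-g_{\theta'}\otimes q_{\mu'}\|_\infty^2\big).$$
By Hoeffding's inequality its $Q_{\theta'}$-mean is uniformly bounded.

The second kind is indexed by finite lists $\iota=(u_i,c_i)_i$ of rational vectors $u_i\in\mathbb R^k\setminus\{0\}$ and rationals $c_i>1$. Let $v_{i,s}=u_i\cdot\xi_{\mu'}(y_s)$, let $e_{i,s}$ be its $c_i$-average, and let $b_{i,s}=(1-1/c_i)e_{i,s}$. Let $K$ be the log moment generating function of $(u_i\cdot\xi_{\mu'})_i$ under $q_{\mu'}$. Then
$$H_n^\iota(\theta')=\exp\sum_{s=2}^n\big(b_{s-1}\cdot v_s-K(b_{s-1})\big)$$
has $Q_{\theta'}$-mean one. With positive summable weights $\varpi_\iota$, set
$$\Gamma(dh)=\int p(\theta')\Big[\sum_s s^{-2}G_s(\theta')+\sum_{\iota,j}\varpi_\iota\, j^{-2}H^\iota_{2^j}(\theta')\Big]Q_{\theta'}(dh)\,d\theta'.$$
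The ratio $\Gamma(h_t)/Q(h_t)$ is at least the infimum over $\theta'$ of the sum of the bracketed terms with $s\le t$ and $2^j\le t$. That sum is at least one, so assume $\kappa=\kappa(\mu,\hat\mu)>0$.

*Step 3: Candidates that fit the frequencies imply large errors.* Let $\nu_s^c$ be the $c$-average of the indicator vectors of the reports. Since the strategy is blind, Lemma 1 applies to $T_s=u\cdot\Psi(\nu_s^c)$, with observations $w_s$ and parameter $\mu$. Fix a state and path such that its conclusion holds for all rational $(u,c)$, the frequencies of $x$ are within $O(\sqrt{\log t/t})$ of $g_\theta$, and $\hat\theta$ is displayed.

Call $\theta'$ *plausible at $t$* if $G_s(\theta')\le t^{\kappa+2}$ for all $s\le t$. For any other $\theta'$, the bracket is already at least $t^\kappa$. The estimates below are uniform over plausible $\theta'$ as $t\to\infty$.

Taking $s=t$ shows that $\theta'\to\hat\theta$ and $|\psi'-\psi|=O(\sqrt{\log t/t})$. By (2), $|\nu_s^c-q_{\mu'}|=O(\sqrt{\log t/s})$ for $s\le t$. Since $e_{i,s}=u_i\cdot\langle\nu_s^{c_i},\xi_{\mu'}\rangle$, (6) gives
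$$e_{i,s}=u_i\cdot\big(\Psi(\nu_s^{c_i})-\psi\big)+O\Big(\frac{\log t}{s}+\sqrt{\frac{\log t}{t}}\Big).$$
Let $n=2^j$ be the largest power of two not exceeding $t/\log^2t$. The squared remainders sum to $o(1)$ over $j^4\le s<n$. By Lemma 1,
$$A_i:=\sum_{s<n}e_{i,s}^2\ \ge\ \big(u_i^\top\Sigma(\mu)u_i-o(1)\big)\log n. \tag{7}$$

*Step 4: The second bet wins.* By simultaneous diagonalization, there are vectors $u_1,\dots,u_k$ with
$$u_i^\top\hat\Sigma(\hat\mu)u_l=\mathbf 1_{i=l},\qquad u_i^\top\Sigma(\mu)u_l=\sigma_i^2\,\mathbf 1_{i=l}. \tag{8}$$
Fix a small $\varepsilon>0$. Let $\iota$ consist of rational $\varepsilon$-approximations $(u_i,c_i)$ to the pairs $(u_i,\sigma_i)$ with $\sigma_i>1$.

The report frequencies converge to $q_{\hat\mu}$, and by (2) so does $\nu_s^{c_i}$. Also $\mu'\to\hat\mu$. Hence there is an $s_0$, independent of $t$, such that $|e_{i,s}|\le\varepsilon$ for $s\ge s_0$ and large $t$. For such $s$, $K(b_s)\le(\frac12+O(\varepsilon))|b_s|^2$. Convergence of frequencies also gives $\sum_{s\le n}v_{i,s}^2/s\le(1+O(\varepsilon))\log n$.

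Apply (3) together with the identity
$$\Big(1-\frac1c\Big)\frac{2c-1}{2c}-\frac12\Big(1-\frac1c\Big)^2=\frac{c-1}{2c}.$$
The result is
$$\log H_n^\iota(\theta')\ \ge\ \sum_i\Big[\Big(\frac{c_i-1}{2c_i}-O(\varepsilon)\Big)A_i-\Big(\frac{c_i-1}{2}+O(\varepsilon)\Big)\log n\Big]-O(1).$$
The coefficient of $A_i$ is positive for small $\varepsilon$. By (7) and (8), the right side is at least $(\kappa-O(\varepsilon))\log n-O(1)$. Since $\log n\sim\log t$ and $\varpi_\iota j^{-2}=t^{-o(1)}$, part (a) follows.

*Step 5: General strategies.* Repeat Steps 1–4 with parameter $\theta$, observations $(x_t,w_t)$, and record $(x_t,y_t)$, and add the resulting bets to $\Gamma$. Both joint families are regular in $\theta$. Lemma 1 now applies to every strategy, because actions are functions of the past record.

The block $\zeta$ enters only $g$ and the block $\eta$ enters only $f$. By (4), $\Sigma$ and $\hat\Sigma$ are therefore replaced by
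$$\big(\Sigma(\mu)^{-1}+C\big)^{-1}\quad\text{and}\quad\big(\hat\Sigma(\hat\mu)^{-1}+C\big)^{-1},$$
where $C^{-1}$ is the $\psi\psi$ block of the inverse information of $g$. The matrix $C$ is the same in both expressions because $\hat\theta$ is self-confirming. The new matrices are ordered if and only if the old ones are. The new exponent is thus positive whenever modesty fails, which proves (b). ∎

By (T1), $\Gamma(h_t)/P(h_t)$ is bounded almost surely. So $\mathrm{CLR}_t$ is at least a positive random constant times $\Gamma(h_t)/Q(h_t)$, and Lemma 2(a) gives Theorem 2(i).

For Theorem 1(i), suppose the CLR does not tend to infinity. By (T1) it is bounded. Almost every history under $Q$ displays a worldview, so by (T2) the realized history almost surely does too. By Lemma 2, that worldview is admissible. ∎

### A.3 Proof of Proposition 1

*The strategy.* Let $\Lambda_t(m)=\sum_{s\le t}D_s(m)$ and $L_t(m)=\log F_m(w_t)-\log r_t(y_t\mid m)$, so that $\Delta_t=\Lambda_t^{-1}\nabla L_t$. The matrix $\Lambda_t$ depends only on past reports and satisfies $\Lambda_t\succeq\varepsilon_0t\,\mathrm{Id}$. It and its derivatives are $O(t)$. Hence $\Delta_t$ and $\nabla\Delta_t$ are $O(1/t)$. Choose $t_0$ so that $\|\nabla\Delta_t\|\le1/2$ on $U$ for $t>t_0$. Then $m\mapsto m+\Delta_t(m)$ is one-to-one on $U$ with positive Jacobian.

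Let $\bar\mu_t$ minimize over $m\in U$ the distance between $F_m$ and the empirical distribution of $w_1,\dots,w_t$. A *reset* at $t$ draws $M_t$ uniformly from $\{m\in U:|m-\bar\mu_t|\le1/t\}$.

Sender reports arbitrarily through $t_0$ and then resets. In period $t>t_0$, she shares evidence $z$ with probability $r_t(z\mid M_{t-1})/(\gamma f_{M_{t-1}}(z))$. She accepts the update (1) if it lies in $U$ and within $t^{-2/5}$ of $\bar\mu_t$. Otherwise she resets.

Fix the true $\mu$ in the interior of $U$. Call $t$ *good* if $|\bar\mu_t-\mu|\le t^{-1/2}\log t$. Almost surely all large $t$ are good, so
$$|M_t-\mu|=O(t^{-2/5}). \tag{9}$$

*Notation for one period.* Write $m=M_{t-1}$, $\delta=m-\mu$, $\Lambda=\Lambda_t(m)$, and $D=D_t(m)$. If $m$ were the true state, $(w_t,y_t)$ would have the law $\pi(\cdot\mid m)$ given by
$$\pi(z,z\mid m)=r_t(z\mid m),\quad \pi(z,\varnothing\mid m)=\gamma f_m(z)-r_t(z\mid m),\quad \pi(\varnothing,\varnothing\mid m)=1-\gamma .$$
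These probabilities are bounded away from zero, the last pair being absent if $\gamma=1$. The marginals are $F_m$ and $r_t(\cdot\mid m)$. Let $k_t(w\mid y,m)=\pi(w,y\mid m)/r_t(y\mid m)$, and put
$$a=\nabla\log F_m(w_t),\qquad b=\nabla\log r_t(y_t\mid m),\qquad d=a-b=\nabla L_t(m).$$
The actual conditional law of $(w_t,y_t)$ is
$$\pi\,\frac{F_\mu}{F_m}=\pi\,\big(1-a\cdot\delta+O(|\delta|^2)\big). \tag{10}$$
The usual score identities give
$$E_\pi d=0,\qquad D=E_\pi(aa^\top-bb^\top)=-E_\pi\nabla^2L_t,\qquad E_\pi\big[d\,(\nabla\log k_t)^\top\big]=E_\pi(aa^\top-ab^\top). \tag{11}$$
For the last one, note that $\nabla\log k_t=\nabla\log\pi-b$ has mean zero given $y_t$, and that $\nabla\log\pi$ has mean $a$ given $w_t$.

Let $\Phi_t=(M_t-\mu)^\top\Lambda_t(\mu)(M_t-\mu)$. Under the update (1),
$$\Phi_t-\Phi_{t-1}=\delta^\top D\delta+2\,\delta\cdot d+2\,\delta^\top\mathcal E d+d^\top\Lambda^{-1}d+O\big(|\delta|^3+|\delta|/t\big), \tag{12}$$
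where $\mathcal E=\Lambda_t(\mu)\Lambda^{-1}-\mathrm{Id}=O(|\delta|)$ is determined before period $t$.

*Step 1: There are finitely many resets.* By (10)–(12), the conditional mean of $\Phi_t-\Phi_{t-1}$ under (1) is
$$E_\pi\big[(a\cdot\delta)^2-(b\cdot\delta)^2-2(d\cdot\delta)(a\cdot\delta)\big]+O\big(|\delta|^3+1/t\big)=-E_\pi(d\cdot\delta)^2+O\big(|\delta|^3+1/t\big).$$
This is at most $C/t$, for a constant $C$, while $|\delta|\le t^{-2/5}$.

Consider a reset at a large good time $\tau$. Follow the proposed updates until the next reset or until $|M_t-\mu|>\frac12t^{-2/5}$, whichever comes first. Up to that time,
$$t^{-1/5}\Phi_t+C\sum_{s>t}s^{-6/5}$$
is a nonnegative supermartingale. It starts at $O(\tau^{-1/5}\log^2\tau)$, and it is at least $\varepsilon_0/4$ if the distance bound is violated. By (T1), a violation has probability at most $1/2$ when $\tau$ is large.

A reset at a large good time $t$ requires the proposed update to violate the distance bound. So after each late good reset, the conditional probability that there is a next reset and that it is good is at most $1/2$. Since all late times are good, there are almost surely finitely many resets.

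*Step 2: A bounded likelihood ratio.* Let $n_t$ be the Gaussian density with mean $\mu$ and covariance $\Lambda_t(\mu)^{-1}$. In a period without a reset, define
$$\ell_t=L_t(\mu)-L_t(m)+\log\frac{k_t(w_t\mid y_t,m)}{k_t(w_t\mid y_t,M_t)}-\log\det\big(\mathrm{Id}+\nabla\Delta_t(m)\big)+\log\frac{n_{t-1}(m)}{n_t(M_t)} .$$
The claim is that the partial sums of $\ell_t$ after the last reset are almost surely bounded. By (9) and (12), up to errors $O(t^{-6/5})$, the four pieces of $\ell_t$ equal
$$-\delta\cdot d+\tfrac12\delta^\top\nabla^2L_t\,\delta,$$
$$-(\nabla\log k_t)^\top\Lambda^{-1}d,$$
$$-\operatorname{tr}(\Lambda^{-1}\nabla^2L_t)-\beta\cdot d,$$
$$\tfrac12\delta^\top D\delta+\delta\cdot d+\delta^\top\mathcal Ed+\tfrac12d^\top\Lambda^{-1}d-\tfrac12\operatorname{tr}(\Lambda^{-1}D).$$
Here $\beta_j=\sum_i\partial_i(\Lambda_t^{-1})_{ij}(m)=O(1/t)$ is determined before period $t$. The terms $\pm\delta\cdot d$ cancel, so $\ell_t=X_t+O(t^{-6/5})$, where
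$$X_t=\tfrac12\delta^\top(\nabla^2L_t+D)\delta+(\mathcal E^\top\delta-\beta)\cdot d+\operatorname{tr}\Big[\Lambda^{-1}\Big(\tfrac12dd^\top-d(\nabla\log k_t)^\top-\nabla^2L_t-\tfrac12D\Big)\Big].$$

By (11), the first two terms have $\pi$-mean zero. The matrix multiplying $\Lambda^{-1}$ has $\pi$-mean $\frac12E_\pi(ab^\top-ba^\top)$. This is antisymmetric, so its trace against $\Lambda^{-1}$ vanishes. Thus $E_\pi X_t=0$.

Since $X_t=O(|\delta|^2+1/t)$, (9) and (10) show that its actual conditional mean is $O(t^{-6/5})$ and its conditional variance is $O(t^{-8/5})$. Both are summable, and (T3) proves the claim.

*Step 3: Absolute continuity.* Fix $\tau$ and the realization of $(w_s,y_s)_{s\le\tau}$, and condition on a reset at $\tau$. Let $\varrho$ be the density of $M_\tau$. The probability in (10) equals $k_t(w_t\mid y_t,m)\,r_t(y_t\mid\mu)\,e^{L_t(\mu)-L_t(m)}$. On paths with no reset in $(\tau,T]$, the joint density of $M_\tau$ and $(w_t,y_t)_{\tau<t\le T}$ is therefore
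$$\Big[\frac{\varrho(M_\tau)}{n_\tau(M_\tau)}\exp\sum_{t=\tau+1}^T\ell_t\Big]\cdot\prod_{t=\tau+1}^Tr_t(y_t\mid\mu)\cdot B_T, \tag{13}$$
where
$$B_T=n_T(M_T)\prod_{t=\tau+1}^Tk_t(w_t\mid y_t,M_t)\det\big(\mathrm{Id}+\nabla\Delta_t(M_{t-1})\big).$$

For fixed reports, summing $B_T$ over the $w_t$ and integrating over $M_\tau$, on paths that stay in $U$, gives at most one. To see this, change variables from $M_\tau$ to $M_{\tau+1}$, which absorbs the first determinant, and enlarge the domain to $U$. Now $w_{\tau+1}$ appears only in $k_{\tau+1}(w_{\tau+1}\mid y_{\tau+1},M_{\tau+1})$, which sums to one. Repeating the argument leaves $\int_Un_T\le1$.

Consider the event that there is no reset after $\tau$ and the bracket in (13) is at most $K$ for every $T$. The probability of this event jointly with any given reports $y_{\tau+1},\dots,y_T$ is at most $K\prod_tr_t(y_t\mid\mu)$. On this event, the law of the infinite record is thus dominated by a multiple of the target law, which gives every finite prefix positive probability. By Steps 1 and 2, countably many such events cover almost every path. ∎

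### A.4 Proofs of Theorems 1(ii) and 2(ii), and of Corollary 1

*Step 1: A local target process.* Fix interior points $\mu_0,\hat\mu_0$ that share the component $\psi_0$ and satisfy strict feasibility. Fix a small $\varepsilon'>0$. Take $u_i,\sigma_i$ as in (8) for this pair. Set $c_i=1$ if $\sigma_i<1$, and $c_i=\sigma_i+\varepsilon'$ otherwise.

Write $q_0=q_{\hat\mu_0}$ and $\xi_i=u_i\cdot\xi_{\hat\mu_0}$. Under $q_0$, the $\xi_i$ are orthonormal with mean zero. Let $\lambda_i=(\hat\gamma I(\hat\mu_0))^{-1}(u_i,0)$. The derivative of $q$ at $\hat\mu_0$ in direction $\lambda_i$ is $q_0\xi_i$. For a small vector $\omega$ of the dimension of $\eta$, define
$$\chi_\omega(\mu)=\hat\mu_0+(0,\omega)+\sum_i\big(u_i\cdot(\psi-\psi_0)\big)\lambda_i .$$
Its $\psi$-component is $\psi$, because $\sum_iu_iu_i^\top=\hat\Sigma(\hat\mu_0)^{-1}$.

Let $N_{i,t}$ be the $c_i$-average of $\xi_i(y_1),\dots,\xi_i(y_t)$, with $N_{i,0}=0$. Let $\bar N_{i,t}$ be its truncation to a small interval $[-\rho,\rho]$. For $\mu'$ near $\hat\mu_0$, let $R^{\mu'}$ be the law of reports with transition probabilities
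$$r_t^{\mu'}(y)=q_{\mu'}(y)+q_0(y)\sum_i\Big(1-\frac1{c_i}\Big)\xi_i(y)\big(\bar N_{i,t-1}-\langle q_{\mu'},\xi_i\rangle\big).$$
If the pair is strictly modest, every $c_i$ equals one, and this is the unbiased law.

Consider the family $m\mapsto r_t^{\chi_\omega(m)}$. At $m=\mu_0$, $\omega=0$, and $\bar N=0$, it equals $q_0$, and its derivative in direction $h$ is $q_0\sum_i(u_i\cdot h_\psi)\xi_i/c_i$. Its Fisher information in that direction is therefore $\sum_i(u_i\cdot h_\psi)^2/c_i^2$. By (4) and (8),
$$\gamma\,h^\top I(\mu_0)h\ \ge\ h_\psi^\top\Sigma(\mu_0)^{-1}h_\psi=\sum_i(u_i\cdot h_\psi)^2/\sigma_i^2 .$$
Since $c_i>\sigma_i$, Sender's information is strictly larger when $h_\psi\ne0$. It is also strictly larger when $h_\psi=0$ and $h\neq0$, because $I(\mu_0)$ is positive definite.

By continuity, choose $\rho$, then a ball $\hat U$ around $\hat\mu_0$, and then a ball $U$ around $\mu_0$ and a ball of values of $\omega$, so small that:

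- $\chi_\omega(U)\subset\hat U$, and the hypotheses of Proposition 1 hold on $U$ uniformly in $\omega$;
- for $\mu'\in\hat U$, $|\langle q_{\mu'},\xi_i\rangle|\le\rho$, and both $q_{\mu'}$ and $r_t^{\mu'}$ are within a factor $1\pm\varepsilon'$ of $q_0$.

*Step 2: The cost of the target process.* Work under $R^{\mu'}$ with $\mu'\in\hat U$. Let $v_{i,s}$, $e_{i,s}$, and $\bar e_{i,s}$ be obtained by subtracting $\langle q_{\mu'},\xi_i\rangle$ from $\xi_i(y_s)$, $N_{i,s}$, and $\bar N_{i,s}$. Then $e_{i,s}$ is the $c_i$-average of $v_{i,s}$, and $\bar e_{i,s}$ lies between $0$ and $e_{i,s}$. The conditional mean of $v_{i,s}$ is $(1-1/c_i)\bar e_{i,s-1}$.

With $A_{i,n}=\sum_{s<n}e_{i,s}^2$, (T3) gives
$$\sum_{s=2}^ne_{i,s-1}v_{i,s}\le\Big(1-\frac1{c_i}\Big)A_{i,n}+o(A_{i,n})+O(1),\qquad\sum_{s=2}^n\frac{v_{i,s}^2}{s}\le(1+O(\varepsilon'))\log n+O(1).$$
Substituting in (3) yields $A_{i,n}\le(c_i^2+O(\varepsilon'))\log n$ eventually. In particular, $\sum_{t\le n}|r_t^{\mu'}-q_{\mu'}|^2=O(\log n)$. Together with independent signals from $g_{\theta'}$, the process therefore displays $\theta'$.

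The relative entropy of $r_t^{\mu'}$ with respect to $q_{\mu'}$ is at most $(\frac12+O(\varepsilon'))\sum_i(1-1/c_i)^2\bar e_{i,t-1}^2$. The martingale part of the log likelihood ratio has predictable variation $O(\log n)$. By (T3), almost surely,
$$\limsup_n\frac1{\log n}\sum_{t\le n}\log\frac{r_t^{\mu'}(y_t)}{q_{\mu'}(y_t)}\ \le\ \kappa', \tag{14}$$
for a constant $\kappa'=\frac12\sum_i(c_i-1)^2+O(\varepsilon')=\kappa(\mu_0,\hat\mu_0)+O(\varepsilon')$. The function $\kappa$ is continuous. So $\varepsilon'$ and the balls can be chosen such that $\operatorname{diam}\hat U<\varepsilon$ and $\kappa'\le\kappa(\mu,\mu')+\varepsilon$ on $U\times\hat U$.

*Step 3: One run.* A *run* started after period $\tau$ draws $\omega$ uniformly from its ball. It then plays the strategy of Proposition 1 for the family $r_t^{\chi_\omega(m)}$ on the subsequent data, with the clock restarted. Put $\hat\theta=(\zeta,\chi_\omega(\mu))$. This has a Lebesgue density, and $g_{\hat\theta}=g_\theta$.

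Define a measure $\Pi$ on pairs $(\theta',h)$ as follows. The state $\theta'$ has density $p$ restricted to $\{\mu'\in\hat U\}$. The first $\tau$ periods follow $Q_{\theta'}$. Afterwards, signals are i.i.d. from $g_{\theta'}$ and reports independently follow $R^{\mu'}$.

Suppose the run continues forever. On the event that $\mu$ is in the interior of $U$, the law of $(\hat\theta,h)$ is absolutely continuous with respect to $\Pi$. This follows from Proposition 1, the density of $\hat\theta$, and the fact that every $\tau$-period prefix has positive probability under $Q_{\theta'}$. It therefore suffices to verify the conclusions $\Pi$-almost everywhere.

By Step 2, $h$ displays $\theta'$. If every $c_i=1$, the marginal of $\Pi$ on histories is at most $Q$, so the CLR is bounded by (T2).

In general, fix $b>0$, let $n=2^j$, and let $B_j=\{\max_{t\le n}\mathrm{CLR}_t>n^{\kappa'+2b}\}$. Whatever Sender's overall strategy is, (T1) gives $Q(B_j)\le n^{-\kappa'-2b}$. The $\Pi$-measure of the part of $B_j$ on which $\Pi(h_n\mid\theta')/Q_{\theta'}(h_n)\le n^{\kappa'+b}$ is then at most $n^{-b}$, which is summable in $j$. By (14), that inequality holds eventually. Hence only finitely many $B_j$ occur. Since $b$ is arbitrary, $\limsup_t\log\mathrm{CLR}_t/\log t\le\kappa'$.

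*Step 4: Patching.* Countably many of the open sets $\operatorname{int}U\times\operatorname{int}\hat U$ cover all the pairs considered in Step 1. For Theorem 1(ii), use only strictly modest pairs. Let $l(\theta)$ index the first of these sets that contains the pair formed by $\mu$ and the $\mu$-component of $\varphi(\theta)$.

In each period Sender guesses the value of $l(\theta)$ that is most probable given $(x_s,w_s)_{s\le t}$. If the $\mu$-component of $\varphi$ does not depend on $\zeta$, she conditions only on $(w_s)_{s\le t}$, so the strategy is blind. She starts a run for her initial guess and a new run whenever the guess changes.

The variable $l(\theta)$ is almost surely a function of the infinite data sequence she uses. By Lévy's zero–one law, her guess is eventually correct forever. The history therefore almost surely coincides with one generated by one of countably many runs, continued forever, with $\mu\in\operatorname{int}U$. Steps 2 and 3 now give Theorems 1(ii) and 2(ii). ∎

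*Proof of Corollary 1.* If Agent settles on $m_{ub}$ and $a^*$, the CLR is bounded. By Theorem 1(i) his belief converges to an admissible worldview, at which $a^*$ is optimal by continuity. This gives the upper bound.

For the lower bound, define $\varphi$ on $S^\circ$ by taking the first rational $\hat\eta$ that gives a strictly admissible worldview at which $a^*$ is uniquely optimal. Set $\varphi(\theta)=\theta$ elsewhere. For small $\varepsilon$, $a^*$ is uniquely optimal throughout the $\varepsilon$-ball around $\varphi(\theta)$, except on a subset of $S^\circ$ of arbitrarily small prior probability. Under the strategy of Theorem 1(ii), Agent never leaves $m_{ub}$ on the event $\{\sup_t\mathrm{CLR}_t\le\alpha\}$. The probability of this event tends to one as $\alpha\to\infty$. ∎

### A.5 Proof of Theorem 3

Given Sender's strategy, actions are functions of past signals and reports. So $P$ and $Q$ are again laws on histories, and (T1) and (T2) apply. Let $Q^a$ and $\Gamma^a$ be the unbiased law and the test of Lemma 2 in environment $a$.

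*Part (i).* Let $\mathcal N_a$ be the set of histories of environment $a$ that display no worldview, or along which $\Gamma^a(h_t)/Q^a(h_t)\to\infty$. By the law of large numbers and (T1), $Q^a(\mathcal N_a)=0$. For each finite history $h_T$, the event that $h_T$ occurs, $a$ is played ever after, and the continuation lies in $\mathcal N_a$ is therefore $Q$-null.

If Agent settles on $m_{ub}$ and $a$, the CLR is bounded. By (T2), almost surely the continuation after he settles is not in $\mathcal N_a$. It thus displays some $\hat\theta$. The finite prefix only reweights the prior by a positive continuous function. So Agent's belief converges to $\hat\theta$, and $a$ is optimal there.

Now fix $T$, the hint, and all observations and reports through $T$. There are countably many possibilities. For each, Sender's subsequent behavior while $a$ is played is a strategy in environment $a$. By Lemma 2, $\hat\theta$ is almost surely self-confirming and feasible. It is also modest, since otherwise the continuation would lie in $\mathcal N_a$.

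*Part (ii).* Use the blocks of environment $a$, and fix a small $\delta>0$. Let $\varphi(\theta)=(\zeta,\psi,\hat\eta_0)$ if $|\theta-\theta_0|<\delta$, and $\varphi(\theta)=\theta$ otherwise. This is strictly admissible almost everywhere. Take the strategy of Theorem 1(ii) in environment $a$ with tolerance $\delta$, and let $P^a$ be its law of histories. There are constants $n_0,K\ge1$ and an event $E$ of positive probability on which:

- $|\theta-\theta_0|<\delta$, and a worldview within $2\delta$ of $\hat\theta_0$ is displayed;
- $P^a(h_n)/Q^a(h_n)\le K$ for all $n$;
- for $n\ge n_0$, the empirical distribution is within $O(\delta)$ of the unbiased distribution at $\hat\theta_0$.

For each action $b$, fix a sequence of pairs $(x,y)$ that begins with a disclosure and whose frequencies converge to the unbiased distribution at $\hat\theta_0$ in environment $b$. Feed these sequences to an agent who always uses $m_{ub}$, so that his $i$th use of $b$ yields the $i$th pair for $b$. Let $h_T$ be the first $T$ periods of the resulting history.

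For large $T$, consider $h_T$ followed by any continuation in $E$. At every $t\ge T$, the $m_{ub}$ log likelihood of $\theta'$ relative to $\hat\theta_0$ is, uniformly in $\theta'$,
$$-\sum_b n_b(t)\,\mathrm{KL}_b(\hat\theta_0,\theta')+O(\delta t).$$
Here $n_b(t)$ counts the uses of $b$, and $\mathrm{KL}_b$ is the relative entropy between the one-period unbiased distributions in environment $b$. By regularity, each $\mathrm{KL}_b$ lies between positive multiples of $|\theta'-\hat\theta_0|^2$. Choose $\delta<\varepsilon/2$ small and then $T$ large. The posterior is then so concentrated near $\hat\theta_0$ that $a$ is uniquely optimal under $m_{ub}$ after every $t\ge T$.

Let Sender stay silent forever with probability $1-\rho$. Otherwise she shares each observation with probability $1/2$ for $T$ periods, and then follows the strategy above while $a$ is played. Let $c=\min_\theta Q_\theta(h_T)>0$, where the likelihood is computed given the actions in $h_T$. Since $h_T$ begins with a disclosure, along $h_T$ and any continuation in $E$ we have $\mathrm{CLR}_t\le\rho K/c$ for all $t\ge1$. Choose $0<\rho<c/(\alpha K)$.

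Both models prescribe the same action in period one. By induction, along these histories Agent uses $m_{ub}$ from period two onward, takes the actions in $h_T$, and then plays $a$ forever. The prefix $h_T$ has positive probability in every state, and $E$ has positive probability. The stated event therefore has positive probability. ∎
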